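# Timing Jitter in Multiband Unlimited Sensing:

Claude

*Autonomous unpublished manuscript*

## The Small-Jitter Error Exponent $2-1/K$ for Flat-Band Gaussian Signals

**Abstract**

Timing jitter limits the accuracy of sub-Nyquist acquisition, with or without modulo folding. It is usually treated as additive noise, whose power linear reconstruction reduces by a factor $\gamma$ when sampling at $\gamma$ times the Landau rate. We show that this is not the true limit and determine the correct exponent. Consider a periodic Gaussian signal with $K$ flat bands of $2N+1$ harmonics each and known, non-resonant carriers. It is sampled below the Nyquist rate, with $\operatorname{polylog}N\leqslant\gamma\leqslant N$. Independent Gaussian jitter causes errors of rms value $\eta$, and additive Gaussian noise has rms value $\rho\eta$, where $0\leqslant\rho\leqslant1$. Up to powers of $\log N$, the optimal squared error for small jitter is
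$$\eta^2\gamma^{-1}\max(\rho,1/\gamma)^{1-1/K},$$
which equals $\eta^2\gamma^{-(2-1/K)}$ when $\rho\leqslant1/\gamma$. A polynomial-time algorithm attains this error from folded samples with high probability, provided that $\eta\leqslant\max(\rho,1/\gamma)$ and the folding threshold is at least $\max(1/N,\eta\operatorname{polylog}N)$. In the limit of vanishing jitter, no estimator does better on any non-adaptive sampling pattern.

**Keywords** Folding non-linearity, multiband, Schur algorithm, sub-Nyquist sampling, timing jitter, unlimited sampling.

# Contents

1. Introduction
2. The Jitter Limit of Sub-Nyquist USF
3. Band-Edge Structure of Gaussian Basebands
4. Recovery via Reweighted Least Squares
5. Converse for Arbitrary Sampling Patterns
6. Conclusions

## 1 Introduction

The sampling theorem [1] assumes that amplitudes are recorded exactly and at exactly known times. An analog-to-digital converter (ADC) violates both assumptions. Quantization perturbs the amplitude and jitter perturbs the sampling instant. At high input frequencies, jitter is a principal limit on converter accuracy [2].

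**Multiband Sampling.** We study $2\pi$-periodic multiband signals
$$g(t)=\sum_{k=1}^{K_0}A_k\big(x_{2k-1}(t)\cos f_kt+x_{2k}(t)\sin f_kt\big),\qquad K=2K_0, \tag{1}$$
with integer carriers $f_k$ and real basebands $x_1,\dots,x_K$ that are trigonometric polynomials of degree at most $N$. Counting mirror images, there are $K$ bands and $d=K(2N+1)$ degrees of freedom. Taking $M$ samples per period means sampling at $\gamma=M/d$ times the Landau rate [3]. This rate does not depend on the carriers, but the jitter error grows in proportion to them.

**The Unlimited Sensing Framework (USF).** The USF [4] applies the folding map $\mathscr M_\lambda$, which reduces its input modulo $2\lambda$ into $[-\lambda,\lambda)$, before quantization. The quantization step is then independent of the signal amplitude. Guo, Shtendel and Bhandari [5] developed this approach for multiband signals using delayed channels. Since folding can push quantization noise far below jitter noise, jitter decides how much of the added resolution is useful.

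**Motivation, Challenges and Related Work.** The analysis in [5] treats jitter as bounded additive noise. It yields a lower limit on $\lambda$ and an error bound that is linear in small jitter. For random jitter, three questions remain.

- Q1 How does the best possible error depend on the sampling rate?
- Q2 Can it be attained efficiently from folded samples?
- Q3 Is amplitude resolution below the jitter noise of any use?

**Table 1.** Earlier results on jitter and on signal-dependent noise.

| Setting | Known behavior |
|---|---|
| Bounded timing errors [5], [6] | Unfolding succeeds if the induced amplitude error is small relative to $\lambda$. |
| Random jitter, linear reconstruction [7], [8] | The squared error decays at best as $1/\gamma$. |
| Random jitter, non-linear reconstruction [9], [10] | Simulations show gains. The Cramér–Rao bound is evaluated numerically. |
| Multiplicative noise, independent Gaussian regressors [11] | The optimal squared error has order $\gamma^{-2}+1/M$, up to logarithms. |

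The closest result is that of Baby, Das, Nagaraj and Netrapalli [11], who exploit the few observations whose noise happens to be small. Jitter offers the same opportunity, since its effect is proportional to $g'(t)$ and nearly vanishes at critical points. Our final estimation step is their regularized reweighting with sample splitting.

Point samples, however, face an obstruction that Gaussian regressors do not. A slow time warp changes $g$ by approximately $\tau(t)g'(t)$, and this also vanishes at the critical points. The accurate samples detect a warp only because it pushes energy beyond the band edges. The problem is to count the warps whose leakage is small. We know of no earlier determination of the resulting error rate.

Our proof uses several classical tools: the cross-relation of blind channel identification [12], the generalized Schur recursion [13], the conformal invariance of Gaussian power series [14], and the $\bar\partial$-method for the corona problem [15]. The exponent was suggested by triangular random matrices with independent entries [16]. The matrices arising here have Toeplitz structure, so those results do not apply.

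**Contributions.** The following statements hold under the assumptions of Section 2 and up to powers of $\log N$.

1. **Theory.** For small jitter and negligible additive noise, the optimal squared error is proportional to $\gamma^{-(2-1/K)}$. Asymptotically, doubling the rate gains about $4.5$ dB for one bandpass signal and $5.5$ dB for three carriers, against $3$ dB for linear methods.
2. **Algorithm.** The rate is attained by $O(\log N)$ least-squares fits and rounding steps. The required ratio of threshold to jitter noise agrees with that of [5] up to logarithms.
3. **Resolution.** Reducing the additive noise keeps improving the optimal error until its rms value is $\gamma$ times smaller than that of the jitter noise.

**Notation.** We identify $t$ with $z=e^{\jmath t}$ on the circle $\mathbb T$. The symbol $\int_{\mathbb T}$ denotes the mean over $\mathbb T$, $\|\cdot\|$ the corresponding $\mathbf L_2$-norm or the operator norm, and $\widehat u[n]$ the Fourier coefficients of $u$. The Hardy spaces of the unit disc $\mathbb D$ are $H^q$. The vector $u\wedge v$ has entries $u_av_b-u_bv_a$, $a<b$. Quadratic forms are identified with symmetric operators.

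Constants $c,C$ depend only on the fixed parameters of Section 2, and $N$ is large. We write $a\lesssim b$ for $a\leqslant Cb$, and $a\lessapprox b$ for $a\leqslant(\log N)^Cb$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(1/\log N)$.

## 2 The Jitter Limit of Sub-Nyquist USF

**Signal and Acquisition Model.** Fix $K$ and amplitudes $A_k>0$ with $\sum A_k^2=1$. Fix also positive numbers $\nu_1,\dots,\nu_{K_0}$ that are linearly independent over $\mathbb Q$, with $\max\nu_k=1$. Let $\mathcal V$ be the space of $\mathbb R^K$-valued trigonometric polynomials of degree at most $N$, and let $\mathcal S$ be the space of signals (1). We assume:

- **(A1) Flat Gaussian bands.** The baseband $x\in\mathcal V$ is centered Gaussian with covariance $(2N+1)^{-1}I$. Thus $\mathbb E g(t)^2=1$.
- **(A2) Known, non-resonant carriers.** With $f=\max f_k$, we have $|f_k/f-\nu_k|\leqslant c_0$ for a sufficiently small constant $c_0$. This is no restriction when $K=2$.
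- **(A3) Sub-Nyquist sampling.** $M\leqslant2f$. In particular, $N/f\leqslant1/\gamma$.

Let $\sigma$ be the rms jitter and put $\omega^2=\mathbb E g'(t)^2$, so that $\omega\asymp f$. The rms jitter noise is, to first order, $\eta=\sigma\omega$. At nominal instants $t_i$ we record
$$y_i=\mathscr M_\lambda\big(g(t_i+\sigma\xi_i)\big)+\rho\eta\,\xi_i', \tag{2}$$
where the $\xi_i,\xi_i'$ are independent standard Gaussian variables, independent of $g$. The parameters $\sigma,\rho,\lambda$ are known. The value $\lambda=\infty$ describes a conventional ADC.

**Theorem 1.** *There is a constant $C$ with the following property. Assume (A1)–(A3), and let $N\geqslant C$, $(\log N)^C\leqslant\gamma\leqslant N$, $0\leqslant\rho\leqslant1$ and $1/N\leqslant\lambda\leqslant\infty$. Put*
$$\varepsilon=\max(\rho,1/\gamma),\qquad \mathsf G=\gamma^{-1}\varepsilon^{1-1/K}.$$

*(a) Suppose that $\eta\leqslant\min\big(\varepsilon,\lambda(\log N)^{-C}\big)$. Algorithm 1 uses at most $M$ samples, at random instants independent of $g$ and $\sigma$. It returns $g^\star$ in polynomial time, and*
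$$\mathbb P\Big(\|g^\star-g\|^2\leqslant\eta^2\,\mathsf G\,(\log N)^C\Big)\geqslant1-\frac C{\log N}.$$

*(b) For any $M$ fixed instants and any family of estimators $g^\star_\sigma$,*
$$\limsup_{\sigma\to0}\ \mathbb P\Big(\|g^\star_\sigma-g\|^2\leqslant\eta^2\,\mathsf G\,(\log N)^{-C}\Big)\leqslant\frac C{\log N}.$$

Part (b) covers all multi-coset patterns. By conditioning, it also covers random patterns independent of $g$ and $\sigma$. Part (a) has the following consequence for the bit budget.

**Corollary 1.** *Under the assumptions of Theorem 1 on the signal and the rate, let $1/N\leqslant\eta\leqslant1/\gamma$ and $\lambda=\eta(\log N)^C$. Replace the additive noise in (2) by subtractively dithered quantization with $\log_2\gamma+O(\log\log N)$ bits. Then, w.h.p., $\|g^\star-g\|^2\lessapprox\eta^2\gamma^{-(2-1/K)}$.*

Without folding, a uniform quantizer with the same step needs about $\log_2(\gamma/\eta)$ bits.

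**Scope and Restrictions.** Theorem 1 determines the exponent when $\log\log N=o(\log\gamma)$. Its logarithmic factors are not optimized, and it makes no numerical prediction for small $\gamma$. The converse is proved in the limit $\sigma\to0$ only. Correlated jitter, non-ideal folds, unknown carriers and spectra with smooth roll-off are not covered.

**Reduction to Quadratic Forms.** Let $\mathbf W$ be block diagonal with blocks $f_k\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Differentiating (1) gives
$$s(t)\stackrel{\rm def}{=}\frac{g'(t)}\omega=\langle b(t),\chi(t)\rangle,\qquad \chi=x+\mathbf W^{-1}x',\qquad b(t)=\Big(\tfrac{A_kf_k}{\omega}(-\sin f_kt,\ \cos f_kt)\Big)_k.$$
Each $s(t)$ is standard Gaussian. By (A3),
$$\frac{1-C/\gamma}{2N+1}\,I\leqslant\operatorname{Cov}\chi\leqslant\frac{1+C/\gamma}{2N+1}\,I. \tag{3}$$
The bands are disjoint, so $h\mapsto\langle b,h\rangle$ maps $\mathcal V$ onto $\mathcal S$ with $\|\langle b,h\rangle\|\asymp\|h\|$. On $\mathcal V$ define
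$$F_r(h)=\sum_i\frac{\langle b(t_i),h(t_i)\rangle^2}{s(t_i)^2+r^2},\qquad Q(h)=\|h\wedge\chi\|^2. \tag{4}$$
The form $F_\rho$ is the information matrix of the linearized model. The form $Q$ measures how far $h$ is from a time warp $\tau\chi$. Throughout, we set
$$\kappa=K-1,\qquad p=\frac{2\kappa}K\in[1,2),\qquad L=\lceil N\varepsilon^{p/2}\rceil. \tag{5}$$
Then $L/M\asymp\mathsf G$ and $\max(N/\gamma,N^{1/K})\leqslant L\leqslant N$.

## 3 Band-Edge Structure of Gaussian Basebands

**Overview.** We extend $\chi$ into the disc as the polynomial column vector $X(z)=z^N\chi(z)$. Its first Taylor coefficients are the Fourier coefficients at the lower band edge. We show that row vectors annihilating $X$ decay inside the disc at a rate set by $1/\kappa$, and we deduce a bound on the small eigenvalues of $Q$. We write
$$\delta=1-|z|,\qquad D=1+N\delta .$$

**Lemma 1.** *On an event $\mathcal E$ of probability $1-O(1/N)$, for all $|z|\leqslant1$,*
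$$N^{-C}\leqslant|X(z)|\lessapprox D^{-1/2},\qquad|X'(z)|\lessapprox ND^{-3/2}. \tag{6}$$
*Moreover, for each $|z|<1$,*
$$\mathbb E|X(z)|^{-1}\lesssim D^{1/2},\qquad\big(\mathbb E\,1_{\mathcal E}|X(z)|^{-3p}\big)^{1/p}\lessapprox\frac{D^{5/2}}{N\delta}. \tag{7}$$

*Proof.* Summing over Taylor coefficients gives $\mathbb E|X|^2\lesssim D^{-1}$ and $\mathbb E|X'|^2\lesssim N^2D^{-3}$. Gaussian tail bounds on a net of spacing $N^{-10}$ give the upper bounds in (6).

By (3), the density of $X(z)$ is at most a constant times that of $\sqrt2z^Nx(z)$. For negative moments we may therefore take $\chi=x$, and by rotation invariance $z=r\geqslant0$. Then
$$X(r)=r^N\widehat x[0]+\sum_{n=1}^Nr^{N-n}\Big((1+r^{2n})\operatorname{Re}\widehat x[n]-\jmath(1-r^{2n})\operatorname{Im}\widehat x[n]\Big).$$
The real and imaginary parts are independent. The terms with $n\geqslant N/2$ show that their variances are $\gtrsim1/D$ and $\gtrsim\theta^2/D$, where $\theta=N\delta/D$. Hence
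$$|X(r)|^2\gtrsim D^{-1}(\alpha^2+\theta^2\beta^2),$$
where $\alpha,\beta$ are the norms of independent standard Gaussian vectors in $\mathbb R^K$. Since $\mathbb E\alpha^{-q}\lesssim1/(K-q)$ for $0\leqslant q<K$, the first bound in (7) follows.

Next, $|X|^{5/2}\gtrsim D^{-5/4}\alpha^{7/4}(\theta\beta)^{3/4}$ gives $\mathbb E\int_{\mathbb D}|X|^{-5/2}dA\lesssim N^2$. With probability $1-O(1/N)$, this integral is at most $N^3$ and $|X'|\leqslant N^2$. In particular, $X$ has no zero in the closed disc. If $|X(z_0)|=a\leqslant1$, then $|X|\leqslant2a$ on an area $\gtrsim a^2N^{-4}$, which forces $a\gtrsim N^{-14}$. This completes (6).

Finally, put $\upsilon=1/\log N$. On $\mathcal E$ we have $|X|^{-3}\lesssim|X|^{-3+\upsilon}$, and
$$\mathbb E|X|^{-(3-\upsilon)p}\lesssim D^{3p/2}\theta^{-p}\,\mathbb E\alpha^{-(2-\upsilon)p}\,\mathbb E\beta^{-p}.$$
The product of the last two factors is $O(\log N)$, because $2p=4-4/K\leqslant K$. □

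**Lemma 2.** *Almost surely there exist a $\kappa\times K$ matrix function $\Psi$ and a zero-free scalar function $\Theta$, both analytic on the closed disc, such that*
$$\Psi X=0,\qquad\det(\Psi\Psi^*)^{1/2}=|X|/|\Theta|. \tag{8}$$
*On $\mathbb T$ they satisfy $\Psi\Psi^*=I$ and $|\Theta|=|\chi|$.*

*Proof.* The entries of $X$ are almost surely coprime. Indeed, the resultant of the first two is a polynomial in $\chi$ that is nonzero at $(\cos Nt,\sin Nt)$. Thus $X$ is the first column of a unimodular polynomial matrix. The last $\kappa$ rows of its inverse form a polynomial matrix $\Psi_0$ of full rank everywhere, with $\Psi_0X=0$.

The matrix $\Psi_0\Psi_0^*$ is positive definite on $\mathbb T$. By the matrix Fejér–Riesz theorem [17], it equals $\Phi\Phi^*$ there, for a polynomial matrix $\Phi$ invertible on the closed disc. Set $\Psi=\Phi^{-1}\Psi_0$. The signed maximal minors of $\Psi$ form a nowhere vanishing analytic vector in $\ker\Psi$, which we write as $X/\Theta$. The Cauchy–Binet formula gives the remaining claims. □

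The next lemma is the source of the exponent.

**Lemma 3.** *With probability $1-O(1/N)$, for all $|z|\leqslant1$,*
$$\|\Psi(z)\|^2\lessapprox\min(D,\gamma)^{-1/\kappa}. \tag{9}$$

*Proof.* We first work at the origin with independent coefficients, and then move to a general point.

**Schur Recursion.** Let $Y(w)=\sum Y_iw^i$ be an analytic column with $v_0=Y_0\neq0$, and let $\mathbf u\in H^2$ be a row with $\mathbf uY=0$. Let $\Pi_0$ be the orthogonal projection onto $v_0^\perp$. Define
$$Y^{(1)}=(I-\Pi_0)Y+w^{-1}\Pi_0Y,\qquad\mathbf u^{(1)}=w^{-1}\mathbf u(I-\Pi_0)+\mathbf u\Pi_0.$$
Both are analytic, since $\Pi_0v_0=0$ and $\mathbf u(0)v_0=0$. They satisfy
$$\mathbf u^{(1)}Y^{(1)}=0,\qquad\|\mathbf u^{(1)}\|=\|\mathbf u\|,\qquad\mathbf u(0)=\mathbf u^{(1)}(0)\Pi_0.$$
Iterate, with $v_k=Y^{(k)}(0)$ and $\Pi_k$ the projection onto $v_k^\perp$. After $J$ steps,
$$|\mathbf u(0)|\leqslant\|\mathbf u\|\,\|\Pi_{J-1}\cdots\Pi_0\|. \tag{10}$$
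The product depends only on $Y_0,\dots,Y_{J-1}$ and is unchanged when they are scaled by a common factor.

**Independent Coefficients.** Suppose that the $Y_i$ are independent standard complex Gaussian vectors. The recursion reads
$$v_{k+1}=v_k+\Pi_kY_1^{(k)},\qquad Y_i^{(k+1)}=(I-\Pi_k)Y_i^{(k)}+\Pi_kY^{(k)}_{i+1}\quad(i\geqslant1).$$
By induction, given $v_0,\dots,v_k$, the vectors $Y_i^{(k)}$, $i\geqslant1$, are again independent and standard. Hence $v_{k+1}-v_k$ is a standard Gaussian vector in $v_k^\perp$.

Fix a unit vector $a$ and put $a_k=\Pi_k\cdots\Pi_0a\in v_k^\perp$. For $k\geqslant1$,
$$|a_k|^2=|a_{k-1}|^2\Big(1-\frac{e_k}{|v_k|^2}\Big),\qquad|v_k|^2=|v_{k-1}|^2+e_k+e_k',$$
where $e_k$ is the squared modulus of the component of $v_k-v_{k-1}$ along $a_{k-1}$. The variables $|v_0|^2,e_k,e_k'$ are independent Gamma variables of shapes $K$, $1$ and $\kappa-1$.

The proportions of independent Gamma variables are independent of their sum. The factors $1-e_k/|v_k|^2$ are therefore independent, with laws $\mathrm{Beta}((k+1)\kappa,1)$. For every integer $\ell\geqslant1$,
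$$\mathbb E|a_{J-1}|^{2\kappa\ell}\leqslant\prod_{k=1}^{J-1}\frac{k+1}{k+1+\ell}\leqslant(\ell+1)!\,J^{-\ell}.$$
Take $\ell=\lceil\log N\rceil$ and apply Markov's inequality to the $K$ coordinate vectors. This gives
$$\|\Pi_{J-1}\cdots\Pi_0\|^2\leqslant K\big((\log N)^2/J\big)^{1/\kappa} \tag{11}$$
with probability $1-O(N^{-10})$.

**Change of Base Point.** Fix $\zeta\in\mathbb D$ with $\delta=1-|\zeta|\geqslant(\log N)^2/N$, and put
$$J=\lfloor\min(N\delta/10,\gamma)\rfloor,\qquad k_\zeta(z)=\frac{\sqrt{1-|\zeta|^2}}{1-\bar\zeta z},\qquad B_\zeta(z)=\frac{z-\zeta}{1-\bar\zeta z}.$$
The functions $k_\zeta B_\zeta^i$, $i\geqslant0$, are an orthonormal basis of $H^2$. Let $Y_i$ be the coefficients of $X$ in this basis, so that $X=k_\zeta\cdot(Y\circ B_\zeta)$.

On $|z|=1+\delta/2$ we have $|B_\zeta|\leqslant3$ and $|k_\zeta|\leqslant3\delta^{-1/2}$. For $i<J$, the Taylor coefficients of $k_\zeta B_\zeta^i$ of index at least $N$ thus have $\ell_2$-norm at most
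$$(1+\delta/2)^{-N}3^J\delta^{-1/2}\leqslant\sqrt Ne^{-N\delta/5}\leqslant N^{-5}.$$
The first $N$ Taylor coefficients of $z^Nx$ are independent circular Gaussian vectors of equal variance. Together with (3), this shows that the real covariance of $(Y_0,\dots,Y_{J-1})$ lies within factors $1\pm C/\gamma$ of a multiple of the identity. Its density is therefore at most
$$\Big(\frac{1+C/\gamma}{1-C/\gamma}\Big)^{KJ}=O(1)$$
times an isotropic Gaussian density. So (11) still holds with probability $1-O(N^{-10})$.

Applying (10) to $\mathbf u=\mathbf a\,\Psi\circ B_\zeta^{-1}$, for constant unit rows $\mathbf a$, proves (9) at $\zeta$. Since $\|\Psi\|\leqslant1$ in the disc, $\Psi$ is $N$-Lipschitz in the region considered. A net of spacing $N^{-2}$ makes the bound uniform there. For smaller $\delta$, (9) follows from $\|\Psi\|\leqslant1$. □

From now on, $\mathcal E$ also includes the event of Lemma 3.

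**Derivative of the Pseudo-Inverse.** The row $\mathbf c=X^*/|X|^2$ satisfies $\mathbf cX=1$. Its $\bar\partial$-derivative annihilates $X$, so
$$\bar\partial\mathbf c=\frac{X'^*}{|X|^2}\Big(I-\frac{XX^*}{|X|^2}\Big)=\mathbf q\Psi \tag{12}$$
for a smooth row $\mathbf q$. By (8), the least singular value of $\Psi$ is at least $|X|\,|\Theta|^{-1}\|\Psi\|^{1-\kappa}$. On $\mathcal E$ it follows that
$$|\mathbf q|\lessapprox|\Theta|S,\qquad S\stackrel{\rm def}{=}\frac{|X'|}{|X|^3}\min(D,\gamma)^{-(\kappa-1)/(2\kappa)}. \tag{13}$$
Now $1-(\kappa-1)/(2\kappa)=1/p$ and $D/\gamma\leqslant1+L\delta$. Lemma 1 therefore gives
$$S\leqslant N^C\ \text{ on }\mathcal E,\qquad\big(\mathbb E\,1_{\mathcal E}S(z)^p\big)^{1/p}\lessapprox\frac{D^{1/p}(1+L\delta)}\delta. \tag{14}$$
Both halves of Theorem 1 rest on (14). The first consequence says that $Q$ has at most about $L$ eigenvalues below $\varepsilon$.

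**Proposition 1.** *W.h.p., $\operatorname{tr}(I+Q/\varepsilon)^{-1}\lessapprox L$.*

*Proof.* Work on $\mathcal E$. For $h\in\mathcal V$ put $\mathsf Th=h\wedge\chi$, $H=z^Nh$ and $\tau=\mathbf cH$. On $\mathbb T$ the function $\tau$ is real, and $h=\tau\chi+e$ with $e\perp\chi$ pointwise.

Let $\tau_{\rm lo}$ be the part of $\tau|_{\mathbb T}$ with frequencies in $[-L,L]$, and $\tau_{\rm hi}$ the part with frequencies in $[-2N,-L-1]$. With $P$ the orthogonal projection onto $\mathcal V$,
$$h=P(\tau_{\rm lo}\chi)+P\big(2\chi\operatorname{Re}\tau_{\rm hi}+e\big). \tag{15}$$
We show that the second term equals $\mathsf A\mathsf Th$ for an operator with Schatten norm $\|\mathsf A\|_p\lessapprox N^{1/p}$.

For Fourier multipliers $\mathsf a,\mathsf a'$ and multiplication by a function $u$,
$$\|\mathsf a\,u\,\mathsf a'\|_p\leqslant\|\mathsf a\|_{\ell_{2p}}\|u\|_{\mathbf L_p}\|\mathsf a'\|_{\ell_{2p}}. \tag{16}$$
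This follows from Hölder's inequality and the bound $\|u\,\mathsf a\|_q\leqslant\|u\|_{\mathbf L_q}\|\mathsf a\|_{\ell_q}$ for $q\geqslant2$, which interpolates between $q=2$ and $q=\infty$ [18, Ch. 4]. We apply (16) entrywise.

The function $e$ is obtained from $\mathsf Th$, which has degree at most $2N$, by multiplication with a matrix of norm $\lesssim1/|\chi|$. Since $p<K$, we have $\mathbb E|\chi(t)|^{-p}\lesssim1$. By (16), the map $\mathsf Th\mapsto Pe$ has Schatten norm $\lessapprox N^{1/p}$ w.h.p.

For $\tau_{\rm hi}$, Stokes' formula gives
$$\widehat\tau[-n-1]=\frac1\pi\int_{\mathbb D}z^n\,\bar\partial\tau\,dA=2\int_0^1r^{n+1}\,\widehat{\bar\partial\tau(r\,\cdot)}[-n]\,dr,\qquad L\leqslant n<2N.$$
By (12), there are two expressions for the integrand:
$$\bar\partial\tau=\frac{\mathbf q}\Theta\,(\Theta\Psi H)=\frac{(X'\wedge X)^*}{|X|^4}\,(H\wedge X).$$
The analytic functions $\Theta\Psi H$ and $H\wedge X$ both have modulus $|\mathsf Th|$ on $\mathbb T$, so they are linear isometric images of $\mathsf Th$. The second is a polynomial of degree at most $4N$.

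Use the first expression when $\delta\geqslant1/N$ and the second otherwise. In either case the coefficient has modulus $\lessapprox S$. Restriction to the circle of radius $r$ is a multiplier with $\ell_{2p}$-norm $\lesssim(N/D)^{1/(2p)}$. The output multiplier $r^{n+1}1_{L\leqslant n<2N}$ has $\ell_{2p}$-norm $\lesssim r^L(N/D)^{1/(2p)}$. Thus $\mathsf Th\mapsto\tau_{\rm hi}$ has Schatten norm
$$\lessapprox\int_0^1r^L(N/D)^{1/p}\,\|S(r\,\cdot)\|_{\mathbf L_p}\,dr.$$
By (14) and $r^L(1+L\delta)\leqslant1$, the expectation of this integral over $\mathcal E$ is
$$\lessapprox N^{1/p}\int_0^1\min(\delta^{-1},N^C)\,d\delta\lessapprox N^{1/p}.$$
Markov's inequality proves the bound on $\mathsf A$.

The first term of (15) vanishes on a subspace of codimension at most $2L+1$. There $h=\mathsf A\mathsf Th$, so the eigenvalues $\mu_n$ of the restriction of $Q$ satisfy $\sum\mu_n^{-p/2}\leqslant\|\mathsf A\|_p^p$. Interlacing and $(1+\mu/\varepsilon)^{-1}\leqslant(\varepsilon/\mu)^{p/2}$ give
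$$\operatorname{tr}(I+Q/\varepsilon)^{-1}\leqslant2L+1+\varepsilon^{p/2}\|\mathsf A\|_p^p\lessapprox L.\qquad\square$$

## 4 Recovery via Reweighted Least Squares

### 4.1 Information at Critical Points

**Overview.** We show that random samples near the zeros of $s$ control $Q$. This is where the rational independence in (A2) is used.

**Lemma 4.** *There are constants $T,c>0$ with the following property. For all orthonormal $u,v\in\mathbb R^K$ and all $t_0$, there is an interval in $[t_0,t_0+T/f]$ on which $|\langle b,v\rangle|\geqslant c$, and on which $\langle b,u\rangle$ takes both values $c$ and $-c$.*

*Proof.* For $\theta\in\mathbb T^{K_0}$, let $b_0(\theta)$ be the unit vector proportional to $\big(A_k\nu_k(-\sin\theta_k,\cos\theta_k)\big)_k$. Fix $u$ and $v$. After shifting the angles,
$$\langle b_0,u\rangle=\sum u_k\cos\theta_k,\qquad\langle b_0,v\rangle=\sum(v_k\cos\theta_k+v_k'\sin\theta_k),$$
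and these two functions are linearly independent.

Consider the points whose vector of cosines is orthogonal to $(u_k)$ and has norm less than $1/2$. They are regular zeros of the first function. If the second function vanished at all of them, changing the signs of the sines would give $v_k'=0$. Varying the cosines would then make $(v_k)$ a multiple of $(u_k)$, a contradiction. So the zero set of the first function contains a smooth piece on which the second is nonzero.

The direction $\nu=(\nu_k)$ is transversal to this piece somewhere. Otherwise the piece would contain a segment of a flow line, and a nonzero sum of sinusoids with distinct frequencies would vanish on an interval. Hence there is a short flow segment along which the first function changes sign and the second does not vanish.

By Kronecker's theorem, the forward orbit of any $\theta_0$ contains a segment with the same properties. These are open conditions on $(u,v,\theta_0)$, so compactness gives uniform constants. Finally, take $\theta_0=(f_kt_0)_k$. For $c_0$ small and $N$ large, $b(t_0+t/f)$ is uniformly close to $b_0(\theta_0+t\nu)$ on $0\leqslant t\leqslant T$. □

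**Proposition 2.** *Let $F_\varepsilon$ be formed from $\lfloor M/2\rfloor$ independent uniform instants. Then, w.h.p., $F_\varepsilon\gtrapprox M(I+Q/\varepsilon)$, and hence $\operatorname{tr}F_\varepsilon^{-1}\lessapprox\mathsf G$.*

*Proof.* Condition on $\chi$ in $\mathcal E$. Then $|\chi|\leqslant R$ and $|\chi'|\leqslant NR$, where $R\geqslant1$ is a power of $\log N$. For $a\in[\varepsilon,1]$ put
$$W(t)=1+a^{-2}|\chi(t)|^2\,1_{|s(t)|\leqslant a}\ \lessapprox\ \frac1{s(t)^2+\varepsilon^2}.$$
Splitting $h$ along $\chi$ gives $|\chi|^2\langle b,h\rangle^2\lesssim|h\wedge\chi|^2+s^2|h|^2$. A trigonometric polynomial $u$ of degree $O(N)$ satisfies $|u(t)|^2\lesssim N\|u\|^2$. Therefore
$$W(t)\langle b(t),h(t)\rangle^2\lesssim\frac Na\Big(\|h\|^2+\frac{Q(h)}a\Big). \tag{17}$$
We claim that, conversely,
$$\|h\|^2+\frac{Q(h)}a\lessapprox\int_{\mathbb T}W\langle b,h\rangle^2. \tag{18}$$

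Fix $t_0$, write $h_0,\chi_0$ for the values at $t_0$, and let $I_0=[t_0,t_0+(T+1)/f]$. Since $N/f\leqslant a$, we have $|\chi-\chi_0|\lesssim Ra$ on $I_0$. If $|\chi_0|\leqslant CRa$, then $|h_0\wedge\chi_0|\lessapprox a|h_0|$.

Otherwise apply Lemma 4 with $u=\chi_0/|\chi_0|$, and with $v$ chosen so that $h_0\in\operatorname{span}(u,v)$. For $C$ large, $s$ has a zero at which $|\langle b,v\rangle|\geqslant c$. As $|s'|\lesssim Rf$, there is an interval in $I_0$ of length $\gtrsim a/(Rf)$ on which
$$|s|\leqslant a,\qquad|\langle b,v\rangle|\geqslant c/2,\qquad|\chi|\geqslant|\chi_0|/2,\qquad|\langle b,\chi_0\rangle|\lesssim Ra.$$
For $t$ in this interval, expanding $\langle b(t),h_0\rangle$ in the basis $u,v$ gives
$$|h_0\wedge\chi_0|\lessapprox|\chi(t)|\,|\langle b(t),h(t)\rangle|+|h(t)-h_0|+a|h_0|.$$
Square this and average over the interval. In both cases we obtain
$$|h_0\wedge\chi_0|^2\lessapprox af\int_{I_0}W\langle b,h\rangle^2dt+\frac1f\int_{I_0}|h'|^2dt+a^2|h_0|^2.$$
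Now average over $t_0$, using $\|h'\|\leqslant N\|h\|$ and $\|h\|^2\lesssim\int_{\mathbb T}W\langle b,h\rangle^2$. This proves (18).

We use the matrix Chernoff bound [19] in the following form. If $n$ i.i.d. positive semidefinite $d\times d$ matrices are each at most $U$ times their mean, then their sum is at least $n/2$ times that mean, except with probability $de^{-n/(8U)}$.

By (17) and (18), this applies with $U\lessapprox N/a$. Choose $a=\max(\varepsilon,(\log N)^C/\gamma)$, with $C$ large enough for the failure probability to be $O(1/N)$. The lower bound on $\gamma$ ensures $a\leqslant1$. Since $a\lessapprox\varepsilon$, the first assertion follows. Proposition 1 gives the second. □

### 4.2 Algorithm and Recovery Guarantee

As in [5], we unfold differences between delayed channels. The delays are doubled successively, as in phase estimation [20]. To *unfold* a value against a prediction means to add the multiple of $2\lambda$ that brings it closest to the prediction.

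**Algorithm 1: Jitter-Weighted Multiband Recovery**

**Pattern.** Draw $M_0=\lceil16d\log N\rceil$ pilot instants and $\lfloor M/2\rfloor$ main instants, independently and uniformly. Read each pilot instant through a reference channel and through channels with delays $T_l=2^{-l}/f$, $0\leqslant l\leqslant l_*=\lceil2\log_2N\rceil$.

1. Start with the prediction $0$. For $l=l_*,\dots,0$:
   - unfold the differences between channel $l$ and the reference against the prediction;
   - fit $\widetilde u_l\in\mathcal S$ to them by least squares;
   - take $\widetilde u_l(t+T_l)+\widetilde u_l(t)$ as the next prediction.
2. Solve $\widetilde g(t+T_0)-\widetilde g(t)=\widetilde u_0(t)$ for $\widetilde g\in\mathcal S$.
3. Unfold the main samples against $\widetilde g$. Fit an element of $\mathcal S$ to them by least squares with weights $\widetilde w_i=\big((\widetilde g'(t_i)/\omega)^2+\varepsilon^2\big)^{-1}$.
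4. Multiply its $n$-th Fourier coefficient by $e^{\sigma^2n^2/2}$ to obtain $g^\star$.

*Proof of Theorem 1(a).* The pilot uses $O(d\log^2N)\leqslant M/2$ samples. Condition on $g$ in $\mathcal E$, so that $\sup|g'|\lessapprox\omega$.

**Noise Structure.** Let $\bar g(t)=\mathbb E_\xi\,g(t+\sigma\xi)\in\mathcal S$. Its Fourier coefficients are $e^{-\sigma^2n^2/2}\widehat g[n]$. A correctly unfolded sample at $t_i$ equals $\bar g(t_i)+n_i$, with independent centered errors $n_i$. Gaussian concentration makes these errors sub-Gaussian with parameter $\lessapprox\eta$. Taylor's theorem, Bernstein's inequality and $\eta\leqslant\varepsilon$ give
$$\operatorname{Var}n_i\lessapprox\eta^2\big(s(t_i)^2+\varepsilon^2\big),\qquad\sup|\bar g'/\omega-s|\lessapprox\eta^2. \tag{19}$$

**Unfolding.** Every $u\in\mathcal S$ satisfies $u(t)^2\leqslant d\|u\|^2$. By the Chernoff bound, w.h.p. the pilot instants satisfy $\sum u(t_i)^2\geqslant M_0\|u\|^2/2$ for all $u\in\mathcal S$.

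Put $u_l(t)=\bar g(t+T_l)-\bar g(t)$, and consider the ideal fits of $u_l$ made from correctly unfolded differences. Apply a bounded Fourier multiplier to the error of such a fit and evaluate at a fixed point. The result is sub-Gaussian with parameter $\lessapprox\eta\sqrt{d/M_0}\leqslant\eta$.

The multipliers we need are $1+e^{\jmath nT_l}$, $(e^{\jmath nT_0}-1)^{-1}$, and $\jmath n/\omega$ times the latter. All are bounded on the spectrum of $\mathcal S$. A union bound shows that, w.h.p., all these errors at all sampling instants, and all the $n_i$, are $\lessapprox\eta$.

On this event, every unfolding is correct. The first is correct because $|u_{l_*}|\lessapprox N^{-2}$, whereas $\lambda\geqslant\max(1/N,\eta(\log N)^C)$. The later ones follow by induction from $u_{l-1}(t)=u_l(t+T_l)+u_l(t)$. The main samples are then also unfolded correctly. So the algorithm coincides with its ideal version.

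**Weighted Fit.** By (19) and $\eta\leqslant\varepsilon$, the ideal weights $\widetilde w_i$ agree with $(s(t_i)^2+\varepsilon^2)^{-1}$ up to logarithmic factors. They are independent of the errors in the main samples. Given the instants and the pilot data, the ideal fit in step 3 is therefore unbiased for $\bar g$.

Since $\widetilde w_i\operatorname{Var}n_i\lessapprox\eta^2$, its covariance is $\lessapprox\eta^2$ times the inverse of its weighted normal matrix. Its expected squared error is thus $\lessapprox\eta^2\operatorname{tr}F_\varepsilon^{-1}$. Step 4 has bounded norm, because $\sigma f\lesssim1$. Proposition 2 and Markov's inequality complete the proof. □

*Proof of Corollary 1.* The proof above uses only that the additive errors are independent, centered and sub-Gaussian with parameter $O(\varepsilon\eta)$. With subtractive dither, a $B$-bit quantizer of step $2\lambda/(2^B-1)$ produces uniform errors independent of its input [21]. Take $B=\lceil\log_2(1+2\lambda\gamma/\eta)\rceil$ and $\varepsilon=1/\gamma$. □

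## 5 Converse for Arbitrary Sampling Patterns

**Overview.** We show that the local time warp cannot be estimated much more accurately than by unweighted averaging, once it is averaged over windows slightly longer than $1/L$. There are about $L$ such windows, and each contributes about $1/M$ to $\operatorname{tr}F_\rho^{-1}$.

Add $d$ instants whose samples determine $\mathcal S$. This can only help an estimator. There are now at most $2M$ instants, and $F_\rho$ is invertible. Put $w_i=(s(t_i)^2+\rho^2)^{-1}$.

Let $\Lambda\geqslant2$ be a power of $\log N$, to be chosen later. Let $\zeta$ be uniform on the circle $|\zeta|=1-\Lambda/L$ and independent of $g$. Until $\Lambda$ is chosen, no implied constant depends on it. For $q>0$ write
$$\|u\|_{q,\zeta}=\Big(\int_{\mathbb T}|u|^q|k_\zeta|^2\Big)^{1/q}.$$
This is the $\mathbf L_q$ quasi-norm for harmonic measure at $\zeta$.

**Lemma 5.** *W.h.p., every row $\mathbf u$ with entries in $H^{1/2}$ satisfies*
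$$|\mathbf u(\zeta)X(\zeta)|\lessapprox\Lambda^{-1/2}\Big(\|\mathbf uX\|_{1/2,\zeta}+\varepsilon^{1/2}\|\mathbf u\|_{1/2,\zeta}\Big).$$

*Proof.* Define the row function
$$\boldsymbol\beta(z)=\frac1\pi\int_{\mathbb D}\frac{w^L\mathbf q(w)}{z-w}\,dA(w).$$
It is continuous on the closed disc and satisfies $\bar\partial\boldsymbol\beta=z^L\mathbf q$.

On $\mathcal E$ we have $|\Theta|\lessapprox1$. Also $D\leqslant(N/L)(1+L\delta)$ and $(N/L)^{1/p}\asymp\varepsilon^{-1/2}$. By (13) and (14),
$$\mathbb E\,1_{\mathcal E}|w^L\mathbf q(w)|\lessapprox\varepsilon^{-1/2}\min\big((1-|w|)^{-1},N^C\big).$$
The integral of this minimum against $|z-w|^{-1}dA(w)$ is $O(\log^2N)$, uniformly in $z$. Hence $\mathbb E\,1_{\mathcal E}|\boldsymbol\beta(z)|\lessapprox\varepsilon^{-1/2}$ for $|z|\leqslant1$.

Let $\Gamma$ be the circle $|z|=1-1/L$, and let $\|\cdot\|_{q,\Gamma}$ refer to harmonic measure on $\Gamma$ at $\zeta$. Put $\psi=\varepsilon^{1/(2K)}$. On $\Gamma$ we have $D\asymp N/L\leqslant\gamma$ and $D^{1/2}\asymp\psi\varepsilon^{-1/2}$. Lemmas 1 and 3 and Markov's inequality give, w.h.p.,
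$$\begin{gathered}\sup_\Gamma\|\Psi\|\lessapprox\psi,\qquad\big\||X|^{-1}\big\|_{1,\Gamma}\lessapprox\psi\varepsilon^{-1/2},\\ \|\boldsymbol\beta\|_{1,\Gamma}+\|\boldsymbol\beta\|_{1,\zeta}\lessapprox\varepsilon^{-1/2},\qquad|X(\zeta)|\lessapprox\Lambda^{-1/2}\psi^{-1}\varepsilon^{1/2}.\end{gathered} \tag{20}$$

By dilation, we may assume that $\mathbf u$ is analytic on the closed disc. Put $r=\mathbf uX$. The row $\mathbf u-r\mathbf c$ annihilates $X$, so it equals $\mathbf v\Psi$ for a smooth row $\mathbf v$. By (12), $\bar\partial\mathbf v=-r\mathbf q$. Consequently
$$\mathbf a=z^L\mathbf v+r\boldsymbol\beta$$
is analytic. On $\mathbb T$ we have $|\mathbf v|\leqslant|\mathbf u|$, and on $\Gamma$ we have $|z|^L\asymp1$. Therefore
$$|\mathbf a|\leqslant|\mathbf u|+|r||\boldsymbol\beta|\ \text{ on }\mathbb T,\qquad|\mathbf u|\lessapprox\frac{|r|}{|X|}+\psi\big(|\mathbf a|+|r||\boldsymbol\beta|\big)\ \text{ on }\Gamma.$$

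For analytic $u$, subharmonicity gives $|u(\zeta)|\leqslant\|u\|_{q,\Gamma}\leqslant\|u\|_{q,\zeta}$. Combine this with (20) and Hölder's inequality $\|uv\|_{1/3}\leqslant\|u\|_{1/2}\|v\|_1$ to get
$$|\mathbf u(\zeta)|\leqslant\|\mathbf u\|_{1/3,\Gamma}\lessapprox\psi\varepsilon^{-1/2}\|r\|_{1/2,\zeta}+\psi\|\mathbf a\|_{1/3,\zeta}\lessapprox\psi\varepsilon^{-1/2}\|r\|_{1/2,\zeta}+\psi\|\mathbf u\|_{1/2,\zeta}.$$
Multiplying by the bound on $|X(\zeta)|$ proves the lemma. □

When $\rho=0$, the weights $w_i$ have infinite mean. The next lemma suppresses the largest ones.

**Lemma 6.** *W.h.p. there is a polynomial $m(z)$ of degree at most $N$ such that*
$$\sup_{\mathbb T}|m|\leqslant2,\qquad|m(\zeta)|\geqslant\tfrac12,\qquad\sum_iw_i\,|m(t_i)k_\zeta(t_i)|^2\lessapprox M/\varepsilon.$$

*Proof.* Call $t_i$ *heavy* if $|s(t_i)|\leqslant\vartheta=\gamma^{-1}(\log N)^{-5}$. The expected number of heavy instants is $O(N(\log N)^{-5})$. Since $\mathbb E_\zeta|k_\zeta(t)|^2=1$, the sum of $w_i|k_\zeta(t_i)|^2$ over the other instants has mean $\lesssim M/\max(\rho,\vartheta)\lessapprox M/\varepsilon$. Also, $\max w_i\leqslant N^6$ with probability $1-O(1/N)$, because $M\lesssim N^2$. It therefore suffices to secure the first two properties together with $|m|\leqslant2N^{-5}$ at the heavy instants.

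Let $n_1=\lfloor N(\log N)^{-3}\rfloor$, and let $E$ be the union of the arcs of radius $C/n_1$ around the heavy instants. Let $u$ be $10\log N$ times the Fejér mean of $1_E$ of degree $n_1$. Then $0\leqslant u\leqslant10\log N$. For $C$ large, $u\geqslant5\log N$ at each heavy instant.

Let $U$ be the polynomial of degree at most $n_1$ with $\operatorname{Re}U=u$ on $\mathbb T$ and $U(0)$ real. The conjugate Dirichlet kernel has $\mathbf L_1$-norm $O(\log N)$. So $|U|\lesssim\log^2N$ on $\mathbb T$, and hence also on $|z|=1+1/n_1$. By Cauchy's estimates, the Taylor polynomial $m$ of $e^{-U}$ of degree $N$ is within $N^{-5}$ of $e^{-U}$ on the closed disc. This gives both upper bounds on $|m|$.

Finally, $\operatorname{Re}U(\zeta)\geqslant0$ has mean $\mathbb E\int_{\mathbb T}u=O(1/\log N)$. W.h.p. it is at most $1/2$, and then $|m(\zeta)|\geqslant1/2$. □

**Proposition 3.** *W.h.p., $\operatorname{tr}F_\rho^{-1}\gtrapprox L/M$.*

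*Proof.* On the complexification of $\mathcal V$ define
$$\ell_\zeta(h)=\int_{\mathbb T}\chi^\top h\,\overline{k_\zeta},\qquad V(\zeta)=\sup_{h\neq0}\frac{|\ell_\zeta(h)|^2}{F_\rho(h)}.$$

**A Measure with a Spectral Gap.** The Riesz representation theorem for $F_\rho$ gives coefficients $c_i$ with
$$\ell_\zeta(h)=\sum_i\bar c_i\,b(t_i)^\top h(t_i),\qquad\sum_i|c_i|^2/w_i=V(\zeta).$$
Write $\delta_t$ for the unit mass at $t$. The vector measure $\mu=\sum c_ib(t_i)\delta_{t_i}-k_\zeta\chi$ then has no Fourier coefficients in $[-N,N]$.

Let $\mathcal C\mu=\sum_{n\geqslant0}\widehat\mu[n]z^n$ be the Cauchy transform, and put $\mathbf u=m\,z^{-N}(\mathcal C\mu)^\top/k_\zeta$. The spectral gap implies that $\mathbf u$ is analytic and that
$$z^N\mathbf u^\top=\frac{\mathcal C(m\mu)}{k_\zeta},\qquad\mathbf uX=m\,\frac{\mathcal C(\chi^\top\mu)}{k_\zeta},\qquad\chi^\top\mu=\sum_ic_is(t_i)\delta_{t_i}-k_\zeta|\chi|^2. \tag{21}$$

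For every finite measure $\varpi$ on $\mathbb T$, the transform $\mathcal C\varpi$ lies in $H^{1/2}$, and
$$\|\mathcal C\varpi/k_\zeta\|_{1/2,\zeta}\lesssim\int|k_\zeta|\,d|\varpi|,\qquad(\mathcal C\varpi/k_\zeta)(\zeta)=\int\overline{k_\zeta}\,d\varpi. \tag{22}$$
For $\zeta=0$, the inequality is the theorem of Kolmogorov and Smirnov [22]. The general case follows by a change of variables from the identity
$$\frac1{1-z\bar w}=\frac{k_\zeta(z)\overline{k_\zeta(w)}}{1-B_\zeta(z)\overline{B_\zeta(w)}}.$$

**Lower Bound on $V(\zeta)$.** W.h.p., $\sum|k_\zeta(t_i)|^2\lessapprox M$. Put $v=(MV(\zeta))^{1/2}$. The Cauchy–Schwarz inequality, $s(t_i)^2\leqslant1/w_i$ and Lemma 6 give
$$\sum_i|c_is(t_i)k_\zeta(t_i)|\lessapprox v,\qquad\sum_i|c_im(t_i)k_\zeta(t_i)|\lessapprox\varepsilon^{-1/2}v.$$
By (21), (22) and $|\chi|\lessapprox1$,
$$\|\mathbf uX\|_{1/2,\zeta}+\varepsilon^{1/2}\|\mathbf u\|_{1/2,\zeta}\lessapprox1+v.$$

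On the other hand, $\mathbb E|\chi(t)|^{-1}\lesssim1$. The inequalities of Jensen and Markov therefore give $\int_{\mathbb T}|\chi|^2|k_\zeta|^2\geqslant(\log N)^{-2}$ w.h.p. Evaluating (21) at $\zeta$,
$$2|\mathbf u(\zeta)X(\zeta)|\geqslant(\log N)^{-2}-\sum_i|c_is(t_i)k_\zeta(t_i)|.$$
Lemma 5 now yields $1\lessapprox v+\Lambda^{-1/2}$. Choose $\Lambda$ to be a sufficiently large power of $\log N$. Then $V(\zeta)\gtrapprox1/M$ w.h.p.

**Averaging over $\zeta$.** By Fubini's theorem and Markov's inequality, w.h.p. over $g$ this bound holds for at least half of the points $\zeta$. Moreover, $\ell_\zeta(h)=\sqrt{1-|\zeta|^2}\,\mathcal C(\chi^\top h)(\zeta)$, so Parseval's identity gives $\mathbb E_\zeta|\ell_\zeta(h)|^2\lessapprox\|h\|^2/L$. Consequently,
$$\frac1M\lessapprox\mathbb E_\zeta V(\zeta)=\operatorname{tr}\big(F_\rho^{-1}\,\mathbb E_\zeta\,\ell_\zeta^*\ell_\zeta\big)\lessapprox\frac1L\operatorname{tr}F_\rho^{-1}.\qquad\square$$

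*Proof of Theorem 1(b).* We use the standard local Bayesian argument. Let $g_0$ have the law of $g$, and put $s_0=g_0'/\omega$. Let $U\in\mathcal S$ be an independent centered Gaussian vector with covariance $R^2I$. As $\sigma\to0$, the law of $g_0+\eta U$ tends to that of $g$ in total variation. We may therefore take $g=g_0+\eta U$ and reveal $g_0$ to the estimator.

Almost surely, no $g_0(t_i)$ is a discontinuity of $\mathscr M_\lambda$ and no $s_0(t_i)$ is zero. The maps
$$\xi\mapsto\big(g(t_i+\sigma\xi)-g_0(t_i)\big)/\eta$$
converge locally in $C^1$ to $U(t_i)+s_0(t_i)\xi$. Given $(g_0,U)$, the normalized data $(y_i-\mathscr M_\lambda(g_0(t_i)))/\eta$ thus converge in total variation to independent Gaussian variables with means $U(t_i)$ and variances $s_0(t_i)^2+\rho^2$.

In this limiting model the posterior law of $U$ is Gaussian, with covariance $\Sigma_R=(F_\rho+R^{-2}I)^{-1}$. Here $F_\rho$ is formed from $g_0$ and regarded as a form on $\mathcal S$. Among balls of a given radius, a Gaussian measure gives most mass to the one centered at its mean. So the posterior probability that any estimate of $U$ has squared error at most $a$ is bounded by
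$$\mathbb P(\|Z\|^2\leqslant a)\leqslant e^{1/2}\,\mathbb Ee^{-\|Z\|^2/(2a)}\leqslant\Big(\frac{ea}{\operatorname{tr}\Sigma_R}\Big)^{1/2},\qquad Z\sim\mathcal N(0,\Sigma_R).$$
Let $R\to\infty$. By Proposition 3, the limit of $\operatorname{tr}\Sigma_R$ is $\gtrapprox\mathsf G$ w.h.p. Taking $a=\mathsf G(\log N)^{-C}$ with $C$ large completes the proof. □

## 6 Conclusions

For flat-band Gaussian signals in the sub-Nyquist regime of Theorem 1, small independent jitter is less harmful than additive noise of the same power. Samples near critical points are unusually accurate. Their benefit is limited by about $N\varepsilon^{1-1/K}$ slow time warps, and this count gives the exponent $2-1/K$. A modulo ADC attains the exponent with $\log_2\gamma+O(\log\log N)$ bits per sample in the range of Corollary 1.

The results are theoretical and have not been tested on hardware. Open problems include removing the logarithmic factors, proving the converse at fixed positive jitter, and treating smooth band edges and unknown carriers.

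## References

[1] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, no. 1, pp. 10–21, 1949.

[2] R. Walden, "Analog-to-digital converter survey and analysis," *IEEE J. Sel. Areas Commun.*, vol. 17, no. 4, pp. 539–550, 1999.

[3] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, pp. 37–52, 1967.

[4] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Sig. Proc.*, vol. 69, pp. 3827–3839, 2020.

[5] R. Guo, G. Shtendel, and A. Bhandari, "Unlimited sensing for multiband signals: Theory, algorithm and hardware validation," preprint.

[6] R. Guo and A. Bhandari, "Asynchronous multi-channel USF: Modified CRT for modulo unfolding," arXiv:2606.21012, 2026.

[7] A. V. Balakrishnan, "On the problem of time jitter in sampling," *IRE Trans. Inf. Theory*, vol. 8, no. 3, pp. 226–236, 1962.

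[8] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Signal reconstruction errors in jittered sampling," *IEEE Trans. Sig. Proc.*, vol. 57, no. 12, pp. 4711–4718, 2009.

[9] D. S. Weller and V. K. Goyal, "On the estimation of nonrandom signal coefficients from jittered samples," *IEEE Trans. Sig. Proc.*, vol. 59, no. 2, pp. 587–597, 2011.

[10] D. S. Weller and V. K. Goyal, "Bayesian post-processing methods for jitter mitigation in sampling," *IEEE Trans. Sig. Proc.*, vol. 59, no. 5, pp. 2112–2123, 2011.

[11] D. Baby, A. Das, D. Nagaraj, and P. Netrapalli, "Near optimal heteroscedastic regression with symbiotic learning," in *Conf. on Learning Theory (COLT)*, 2023, arXiv:2306.14288.

[12] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Sig. Proc.*, vol. 43, no. 12, pp. 2982–2993, 1995.

[13] T. Kailath and A. H. Sayed, "Displacement structure: Theory and applications," *SIAM Rev.*, vol. 37, no. 3, pp. 297–386, 1995.

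[14] Y. Peres and B. Virág, "Zeros of the i.i.d. Gaussian power series: A conformally invariant determinantal process," *Acta Math.*, vol. 194, pp. 1–35, 2005.

[15] L. Hörmander, "Generators for some rings of analytic functions," *Bull. Amer. Math. Soc.*, vol. 73, pp. 943–949, 1967.

[16] D. Cheliotis, "Triangular random matrices and biorthogonal ensembles," *Statist. Probab. Lett.*, vol. 134, pp. 36–44, 2018.

[17] M. Rosenblum, "Vectorial Toeplitz operators and the Fejér–Riesz theorem," *J. Math. Anal. Appl.*, vol. 23, pp. 139–147, 1968.

[18] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[20] A. Yu. Kitaev, "Quantum measurements and the Abelian stabilizer problem," arXiv:quant-ph/9511026, 1995.

[21] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 805–812, 1993.

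[22] J. A. Cima, A. L. Matheson, and W. T. Ross, *The Cauchy Transform*. American Mathematical Society, 2006.
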